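# Ordered Decision Diagrams Modulo a Group: Polynomial-Time Canonicity for Every Effective Ordered Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thibault and Ghorbal proved that their decision diagram λDD-O-NUCX is canonical and invariant by negation. We replace negation by arbitrary groups of *ordered* operators, which act separately on the two cofactors of a Boolean function, possibly after exchanging them. The groups must contain negation and be closed under passing to cofactors. For a fixed variable order, every function then has a unique reduced graph. This graph has minimum size, and the group changes only its root label. Our main result computes it from any graph of the function in deterministic polynomial time, provided the model is *effective*: labels have polynomial length, and generators, products and cofactors of labels are computable in polynomial time. On Boolean functions, earlier results of this kind covered input flips and the addition of bounded-degree polynomials. Triangular affine labels give $O(n)$ nodes for functions on which those diagrams need $2^{\Omega(n)}$ nodes under every variable order. Another effective model represents the middle bit of $m$-bit multiplication with $O(m^2)$ nodes.

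## Introduction

A reduced ordered Binary Decision Diagram [3] stores each subfunction of a Boolean function once. Its variants save space by writing on an edge how a subfunction is obtained from one that is already stored [12]. Thibault and Ghorbal [17] classified many of these variants and identified the most expressive model of their class, λDD-O-NUCX. Their canonicity theorem gives every function a unique graph in which no diamond node introduces a useless, canalizing or xor variable, and in which negation affects only the root edge. They also observed that the gain within this class is at most linear in the number of variables. They left other arity-preserving operators for future work.

Larger groups of operators have since been handled. LIMDDs [18] merge complex-valued functions up to Pauli operators, and XBDDs [6] label edges with input flips. The most general polynomial-time normal form we know of is that of Quist, de Colnet, Reps and Laarman [14], for groups generated by bit flips and controlled phase rotations. On Boolean functions, its labels amount to the maps $f(x)\mapsto f(x\oplus b)\oplus q(x)$ with $q$ of bounded degree. In all these diagrams, a label can do nothing to an input except flip it.

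We treat all ordered operators at once. They include the maps that flip an input depending on the inputs before it, such as triangular linear maps and multiplication by an odd number modulo $2^n$. Every group of ordered operators is a 2-group, and this turns out to be enough for efficient normalization.

Our contributions are the following. (I) A canonicity and minimality theorem for every ordered model, that is, every sequence of groups of ordered operators that contains negation and is closed under passing to cofactors (Section 2). The smallest such model is λDD-O-NUCX. (II) Our main result: a single algorithm that normalizes graphs in polynomial time in every effective ordered model (Section 3). (III) Two new effective models (Section 4). One is exponentially more succinct on Boolean functions than the diagrams above. The other represents the middle bit of multiplication in polynomial size.

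**Remark 1.** We consider Boolean functions only, whereas [14, 18] allow complex values. As in those works, the compression comes at the cost of polynomial-time binary operations (Remark 2). Unlike the proofs of [17], ours are not machine-checked.

## 1 Preliminaries

Let $\mathbb B=\{0,1\}$, and let $F_k$ be the set of Boolean functions of arity $k$. Every $f\in F_{k+1}$ is uniquely written $f_0\star f_1$, where the *cofactor* $f_b$ is obtained by setting the first variable to $b$. A *subfunction* is obtained by fixing a possibly empty prefix of the variables. The first variable of $f_0\star f_1$ is *useless* if $f_0=f_1$, a *xor variable* if $f_0=\neg f_1$, and *canalizing* if one cofactor is constant.

**Definition 1 (Ordered Operator).** Let $W_0=\{\mathrm{id},\neg\}$. The set $W_{k+1}$ consists of the operators $g=(g_0,g_1)\sigma^s$, with $g_0,g_1\in W_k$ and $s\in\mathbb B$, defined by
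$$g(f_0\star f_1)=g_0f_s\star g_1f_{1\oplus s}.\tag{1}$$
We call $g_0$ and $g_1$ the *sections* of $g$. We write $\sigma$ for $(\mathrm{id},\mathrm{id})\sigma^1$.

The operator $g$ determines $g_0$, $g_1$ and $s$. Products are given by
$$(g_0,g_1)\sigma^s\,(h_0,h_1)\sigma^{s'}=(g_0h_s,\;g_1h_{1\oplus s})\sigma^{s\oplus s'}.$$
By induction, $W_k$ is a group whose order is a power of two, and $g^{2^{k+1}}=\mathrm{id}$ for all $g\in W_k$. Unfolding (1) shows that $W_k$ consists of the maps $f\mapsto(f\circ\pi)\oplus q$. Here $q\in F_k$, and $\pi$ is any bijection of $\mathbb B^k$ whose first $i$ output bits depend only on the first $i$ input bits, for every $i$.

The group $W_k$ also acts on $\mathbb B^{k+1}$, whose elements we call *points*. For $k=0$, negation flips the single bit. For $k>0$, the operator $g$ sends the word $bw$ to $(b\oplus s)\,g_{b\oplus s}(w)$. By induction, this action is faithful and preserves the relation of having the same first $i$ bits. It maps the points $(x,f(x))$ onto the points $(x,(gf)(x))$.

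**Definition 2 (Ordered Model).** An *ordered model* of arity $n$ is a sequence $G=(G_0,\dots,G_n)$ of subgroups $G_k\le W_k$, each containing $\neg$, such that the sections of every element of $G_k$ lie in $G_{k-1}$. Elements of these groups are called *labels*.

A model, given for each of infinitely many $n$, is *effective* if its labels are coded by strings of $L=n^{O(1)}$ bits and the following tasks take time polynomial in $n$:

- listing generators of each $G_k$, with $\neg$ among them;
- multiplying two elements of $G_k$;
- computing $g_0$, $g_1$ and $s$ from $g\in G_k$ (for $k=0$, deciding whether $g=\neg$).

A label may have several codes.

In an effective model $|G_k|\le2^L$. Inverses are computed by repeated squaring, and the image of a point by taking sections.

Three examples are listed below, where $b\in\mathbb B^k$ and $q$ is a polynomial over $\mathbb F_2$ of degree at most $d$.

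| Model | Labels send $f(x)$ to | Related diagrams |
|---|---|---|
| $\mathsf N$ | $f(x)$ or $\neg f(x)$ | λDD-O-NUCX [17] |
| $\mathsf T_d$ | $f(x\oplus b)\oplus q(x)$ | XBDD [6] for $d=0$; LIMDDs [14, 18] |
| $\mathsf A_d$ | $f(Ax\oplus b)\oplus q(x)$, with $A$ lower unitriangular | this paper |

Each form is preserved by composition and by fixing the first variable. The model $\mathsf T_d$ is generated by flipping one variable and by adding one monomial. For $\mathsf A_d$ we add the substitutions $x_j\mapsto x_j\oplus x_i$ with $i<j$. For fixed $d$, all three models are effective with $L=O(n^2+n^d)$.

Write $f\sim f'$ if $f,f'\in F_k$ lie in the same $G_k$-orbit. Equation (1) and closure under sections give a fact that we use throughout:

$(\ast)$ *The unordered pair of orbits of the cofactors of $f$ depends only on the orbit of $f$.*

**Definition 3 (Typed Function).** The function $f_0\star f_1$ is *typed* if $f_0\sim f_1$, or $f_0\sim0$, or $f_1\sim0$.

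By $(\ast)$, being typed is a property of orbits. In $\mathsf N$, it means exactly that the first variable is useless, xor or canalizing.

**Example 1.** The cofactors of $x_2\leftrightarrow(x_0\wedge x_1)$ are $\neg x_2$ and $x_2\leftrightarrow x_1$. This function is not typed in $\mathsf N$ or in $\mathsf T_0$. It is typed in $\mathsf A_0$, through the substitution $x_2\mapsto x_2\oplus x_1$.

## 2 Decision Diagrams over an Ordered Model

### 2.1 Syntax and Semantics

**Definition 4 ($G$-Graph).** The only node of arity $0$ is $\blacksquare$, which denotes $[\![\blacksquare]\!]=0$. A node of arity $k+1$ is a term $a_0w_0\diamond a_1w_1$, where $a_0,a_1\in G_k$ and the *children* $w_0,w_1$ are nodes of arity $k$. It denotes $a_0[\![w_0]\!]\star a_1[\![w_1]\!]$. A *$G$-graph* $aw$ consists of a node $w$ of arity $n$ and a *root label* $a\in G_n$. It denotes $a[\![w]\!]$.

Labels are compared as operators. Equal subterms are stored once and counted once.

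Let $z_0=\blacksquare$ and $z_{k+1}=\mathrm{id}\,z_k\diamond\mathrm{id}\,z_k$, so that $z_k$ denotes $0$. A node of arity $k+1$ is a *letter* if its children are equal or one of them is $z_k$. Otherwise it is a *diamond*. A letter applies a unary operator to a single child, namely one of
$$f\mapsto af\star bf,\qquad f\mapsto a0\star bf,\qquad f\mapsto af\star b0 .$$
In particular, letters denote typed functions.

For $G=\mathsf N$ these are, up to negation, the letters $\mathsf u,\mathsf x,\mathsf c_{00},\mathsf c_{01},\mathsf c_{10},\mathsf c_{11}$ of [17]. Expanding those letters turns a λDD-O-NUCX graph into an $\mathsf N$-graph with no more diamonds. Note that our node counts include letters.

### 2.2 Reduction and Canonicity

Let $\Gamma_0=G_0$, and for $k\ge1$ let
$$\Gamma_k=\{(a_0,a_1)\sigma^s : a_0,a_1\in G_{k-1},\ s\in\mathbb B\}.$$
This is a group containing $G_k$. Fix an *admissible* total order on each $\Gamma_k$: the identity comes first, and the elements with $s=0$ precede those with $s=1$. Section 3 chooses these orders so that minima can be computed.

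We order the nodes of each arity by induction. The *frame* of $w=a_0w_0\diamond a_1w_1$ is the pair $(u,v)$ of its children, sorted so that $u\le v$. Its *twist* is $t(w)=(a_0,a_1)\sigma^s$, where $s=1$ if and only if $w_0>w_1$. Then
$$[\![w]\!]=t(w)\big([\![u]\!]\star[\![v]\!]\big).$$
A node is determined by $(u,v,t(w))$, and we compare these triples lexicographically.

For a node $w$ of arity $k$, let $S(w)$ be the stabilizer of $[\![w]\!]$ in $G_k$. For a frame $(u,v)$, let
$$K(u,v)=\{(a,b)\sigma^s : a\in S(u),\ b\in S(v),\text{ and } s=0\text{ if }u\ne v\}.$$

**Definition 5 (Reduced Graph).** The node $\blacksquare$ is reduced. A node $w$ of arity $k\ge1$ with frame $(u,v)$ is *reduced* if $u$ and $v$ are reduced and $t(w)$ is the least element of the double coset $G_k\,t(w)\,K(u,v)$. A graph $aw$ is *reduced* if $w$ is reduced and $a$ is the least element of $aS(w)$.

**Proposition 1.** *For every $f\in F_k$ with $k\le n$, exactly one reduced node $w$ satisfies $[\![w]\!]\sim f$. For $f=0$, this node is $z_k$.*

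*Proof.* We use induction on $k$. The case $k=0$ holds because $\neg\in G_0$.

Let $k\ge1$. Let $u\le v$ be the reduced nodes equivalent to the two cofactors of $f$. By $(\ast)$ and the induction hypothesis, any reduced node equivalent to $f$ has frame $(u,v)$. Put $r=[\![u]\!]\star[\![v]\!]$. Then $f=t_0r$ for some $t_0\in\Gamma_k$.

The stabilizer of $r$ in $\Gamma_k$ is $K(u,v)$. Indeed, $(a,b)\sigma^0$ fixes $r$ exactly when $a\in S(u)$ and $b\in S(v)$. An element $(a,b)\sigma^1$ can fix $r$ only if $[\![u]\!]\sim[\![v]\!]$, which forces $u=v$ by induction. In that case it fixes $r$ exactly when $a,b\in S(u)$. Therefore
$$C:=\{t\in\Gamma_k : tr\sim f\}=G_k\,t_0\,K(u,v).$$
So a node is reduced and equivalent to $f$ if and only if it has frame $(u,v)$ and twist $\min C$. There is at most one such node.

For existence, if $u\ne v$, every element of $\Gamma_k$ is the twist of a node with frame $(u,v)$. If $u=v$, this holds for the elements with $s=0$. In that case $\sigma\in K(u,v)$, so $C$ contains an element with $s=0$, and $\min C$ has $s=0$ by admissibility.

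Finally, $z_k$ has reduced children and twist $\mathrm{id}$, so it is reduced. ∎

**Theorem 1 (Canonicity).** *Let $G$ be an ordered model of arity $n$, with admissible orders fixed, and let $f\in F_n$.*

1. *Exactly one reduced $G$-graph $[f]$ denotes $f$.*
2. *No diamond of $[f]$ denotes a typed function. In particular, the variable introduced by a diamond is not useless, canalizing or xor, and no label can make it so.*
3. *For every $g\in G_n$, the graphs $[gf]$ and $[f]$ differ at most in their root labels.*
4. *The graph $[f]$ has one node for each orbit that contains a subfunction of $f$. Among all $G$-graphs of $f$, it has both the fewest nodes and the fewest diamonds.*

*Proof.* Proposition 1 determines the top node $w$ from the orbit of $f$. The labels $a$ with $a[\![w]\!]=f$ form one left coset of $S(w)$, which has one least element. This proves items 1 and 3.

Suppose that a reduced node denotes a typed function. Then its children denote equivalent functions, or one of them denotes a function equivalent to $0$. By Proposition 1, the children are equal or one of them is some $z_k$. The node is thus a letter, which proves item 2.

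Now take any $G$-graph of $f$. By $(\ast)$ and downward induction on $k$, the orbits represented by its nodes of arity $k$ are exactly the orbits of the subfunctions of $f$ of arity $k$. Each of these orbits needs a node, and each untyped one of positive arity needs a diamond. By Proposition 1 and item 2, the graph $[f]$ meets both bounds. ∎

For $G=\mathsf N$, items 1–3 are the canonicity theorem for λDD-O-NUCX, up to conventions on placing negations and choosing between applicable letters.

## 3 Normalizing in Polynomial Time

From now on $G$ is effective. The double cosets of Definition 5 can be exponentially large, and $\Gamma_k$ permutes $2^{k+1}$ points, so neither can be listed. We use Sims's method of bases (see [15]) and the technique of lifting along a normal series [7, 16]. We give full proofs in order to establish the time bound in our setting.

### 3.1 Least Elements of Orbits

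A *base* of a subgroup of $W_k$ is a list of points such that only the identity of the subgroup fixes all of them.

Let a finite group $P$ act on a set $X$. Given $\kappa:X\to\mathbb B^m$, write $x\equiv_i y$ if $\kappa(x)$ and $\kappa(y)$ have the same first $i$ bits. We call $\kappa$ a *key* if it is injective and $P$ preserves each relation $\equiv_i$. For example, concatenation is a key for the action of $W_k$ on lists of points of a given length.

**Lemma 1.** *Suppose a base of $\Gamma_k$ with at most $2L$ points is known. Let $P$ be a subgroup of $\Gamma_k$ or of $\Gamma_k\times\Gamma_k$, given by generators. Suppose $P$ acts on $X$ with a key $\kappa$, and both the action and the key are computable in polynomial time. Given $x\in X$, one can compute in polynomial time:*

- *an element $p\in P$ that minimizes $\kappa(px)$ lexicographically;*
- *at most $4L(k+1)$ generators of the stabilizer of $px$ in $P$.*

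*All outputs are obtained from the given generators by products and inverses.*

*Proof.* We first show how to shorten a list of generators. For $p\in P$, let $\beta(p)$ be the concatenation of the images of the base points under $p$, using both coordinates if $p$ is a pair. Its length is $\ell\le4L(k+1)$.

The elements $p$ for which $\beta(p)$ and $\beta(\mathrm{id})$ share their first $i$ bits form a subgroup $P^{(i)}$, and $P^{(\ell)}$ is trivial. If $p,p'\in P^{(i-1)}\setminus P^{(i)}$, then $\beta(p)$ and $\beta(p')$ share their first $i$ bits, so $p^{-1}p'\in P^{(i)}$. For $i=1,\dots,\ell$ in turn, keep one listed element $p\in P^{(i-1)}\setminus P^{(i)}$, if there is one, and replace every other such element $p'$ by $p^{-1}p'$. Then discard the identities. At most $\ell$ elements remain, and they generate the same group.

Now, for $i=0,\dots,m$, we construct $x_i=p_ix$ whose first $i$ key bits are least in the orbit $Px$. We also construct generators of the stabilizer $Q_i$ in $P$ of its $\equiv_i$-class. Start with $x_0=x$ and $Q_0=P$.

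The elements of $Px$ in the $\equiv_i$-class of $x_i$ form the set $Q_ix_i$. This class splits into at most two $\equiv_{i+1}$-classes, which $Q_i$ permutes.

**Case 1.** Every generator $p$ of $Q_i$ satisfies $px_i\equiv_{i+1}x_i$. Take $x_{i+1}=x_i$ and $Q_{i+1}=Q_i$.

**Case 2.** Some generator $c$ exchanges the two classes. Let $x_{i+1}$ be whichever of $x_i$ and $cx_i$ has $0$ as its next key bit. Then $Q_{i+1}$ is the kernel of the action of $Q_i$ on the two classes. By Schreier's lemma for the transversal $\{\mathrm{id},c\}$, it is generated by

- $p$ and $c^{-1}pc$, for the generators $p$ in the kernel;
- $c^{-1}p$ and $pc$, for the other generators $p$.

We shorten the list of generators initially and after each step, so each step takes polynomial time. Since $\kappa$ is injective, $Q_m$ is the stabilizer of $x_m$. ∎

**Lemma 2.** *Bases of all the groups $\Gamma_k$, with at most $2L$ points each, can be computed in polynomial time. Membership of an element of $\Gamma_k$ in a subgroup given by generators can be decided in polynomial time.*

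*Proof.* We construct by induction a base $E_k$ of $G_k$ with at most $L$ points. Take $E_0=(0)$.

Given $E_{k-1}$, the points $0w$ and $1w$ with $w\in E_{k-1}$ form a base $E$ of $\Gamma_k$. Indeed, $E_{k-1}$ is nonempty because $G_{k-1}$ is nontrivial, so an element fixing all these points has $s=0$ and trivial sections.

To obtain $E_k$, scan $E$ while maintaining, by Lemma 1, the stabilizer in $G_k$ of the points kept so far. Keep a point only if some generator of the current stabilizer moves it. Each kept point at least halves the stabilizer, so at most $L$ points are kept. The final stabilizer fixes all of $E$ and is therefore trivial.

Finally, $g\in P$ if and only if the lists $gE$ and $E$ lie in the same $P$-orbit. Lemma 1 decides this by comparing the least elements of their orbits. ∎

### 3.2 Least Elements of Double Cosets

Comparing images of a base is compatible with left multiplication, but in general not with right multiplication. For double cosets we need a key that is compatible with both.

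**Proposition 2.** *There are admissible orders on the groups $\Gamma_k$, computable in polynomial time, with the following property. Given $t\in\Gamma_k$ and generators of subgroups $H,K\le\Gamma_k$, one can compute in polynomial time:*

- *elements $h\in H$ and $c\in K$ such that $t^*=htc^{-1}$ is the least element of $HtK$;*
- *at most $4L(k+1)$ generators of $H\cap t^*K(t^*)^{-1}$.*

*Proof.* The case $k=0$ is trivial. Let $k\ge1$ and $\Gamma=\Gamma_k$, so that $|\Gamma|=2^m$ with $m\le2L+1$. Let $\Lambda$ be the normal subgroup of elements with $s=0$. List the generators of $\Gamma$ as follows: first $(a,\mathrm{id})\sigma^0$ and $(\mathrm{id},a)\sigma^0$ for the generators $a$ of $G_{k-1}$, and $\sigma$ last.

We build a chain of normal subgroups, starting from the trivial one and using the membership test of Lemma 2. Given a proper normal subgroup $N$, let $g$ be the first listed generator outside $N$.

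While some listed generator $\gamma$ satisfies $[g,\gamma]\notin N$, replace $g$ by the first such commutator. After $j$ replacements, $g$ is a nontrivial element of the $(j+1)$-st term of the lower central series of $\Gamma$. A group of order $2^m$ is nilpotent of class at most $m$, so there are fewer than $m$ replacements. At the end, $gN$ is a nontrivial central element of $\Gamma/N$.

Next, while $g^2\notin N$, replace $g$ by $g^2$. After at most $m$ steps, $gN$ is central of order two. Thus $\langle N,g\rangle$ is normal in $\Gamma$ and contains $N$ with index two.

As long as $N$ is a proper subgroup of $\Lambda$, the element $g$ starts in $\Lambda$ and stays there. Numbering from the top, we therefore obtain normal subgroups
$$\Gamma=N_0>N_1=\Lambda>N_2>\dots>N_m=\{\mathrm{id}\},$$
each of index two in the previous one, and elements $e_i\in N_{i-1}\setminus N_i$.

Every $g\in\Gamma$ is uniquely a product $e_1^{\kappa_1}\cdots e_m^{\kappa_m}$ with $\kappa_i\in\mathbb B$. The vector $\kappa(g)$ is found by $m$ membership tests: $\kappa_1=0$ exactly when $g\in N_1$, and we continue with $e_1^{-\kappa_1}g\in N_1$. Order $\Gamma$ lexicographically by $\kappa$. This order is admissible, because $\kappa(\mathrm{id})=0$ and $\kappa_1=s$.

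The vectors $\kappa(g)$ and $\kappa(g')$ share their first $i$ bits exactly when $gN_i=g'N_i$. Since $N_i$ is normal, this relation is preserved by multiplication on either side. Hence $\kappa$ is a key for the action $(h,c)\cdot t=htc^{-1}$ of $H\times K$ on $\Gamma$.

Lemma 1 now gives $h$, $c$ and generators of the stabilizer of $t^*$ in $H\times K$. The projection of this stabilizer on the first coordinate is $H\cap t^*K(t^*)^{-1}$. ∎

These orders depend only on the model and its listed generators, not on any graph. We can now prove the main result.

**Theorem 2 (Polynomial-Time Canonicity).** *Let $G$ be an effective ordered model, equipped with the orders of Proposition 2. Given any $G$-graph of $f\in F_n$, one can compute the reduced graph $[f]$ and generators of $\{g\in G_n:gf=f\}$. The algorithm is deterministic and runs in time polynomial in $n$ and the number of nodes of the given graph.*

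*Proof.* We process the input nodes by increasing arity. For each node $y$ of arity $k$, we compute a reduced node $w$, a label $a\in G_k$ with $[\![y]\!]=a[\![w]\!]$, and at most $4L(k+1)$ generators of $S(w)$. For $y=\blacksquare$, take $w=\blacksquare$ and $a=\mathrm{id}$; the group $S(w)$ is trivial.

Let $y=b_0y_0\diamond b_1y_1$, and suppose that $[\![y_i]\!]=a_i[\![w_i]\!]$ with $w_i$ reduced. The node $(b_0a_0)w_0\diamond(b_1a_1)w_1$ denotes $[\![y]\!]$. Let $(u,v)$ be its frame and $t$ its twist, and put $r=[\![u]\!]\star[\![v]\!]$.

Generators of $K=K(u,v)$ are obtained from those of $S(u)$ and $S(v)$, adding $\sigma$ if $u=v$. Apply Proposition 2 with $H=G_k$ to obtain $t^*=htc^{-1}$. By the proof of Proposition 1, there is a reduced node $w$ with frame $(u,v)$ and twist $t^*$, and $K$ is the stabilizer of $r$ in $\Gamma_k$. Hence
$$[\![w]\!]=t^*r=h[\![y]\!],\qquad S(w)=G_k\cap t^*K(t^*)^{-1}.$$
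So we take $a=h^{-1}$, and Proposition 2 supplies the generators of $S(w)$. All these elements arise from the generators of $G_k$ by products and inverses, so we have their codes as labels in $G_k$.

After finishing an arity, we sort the new nodes by frame and twist, merge duplicates, and record their ranks. Children at the next arity are compared by rank.

At the root we obtain $f=a[\![w]\!]$ for some $a\in G_n$. Proposition 2, with $H$ trivial and $K=S(w)$, gives the least element of $aS(w)$. The stabilizer of $f$ is $aS(w)a^{-1}$.

The algorithm calls Proposition 2 at most once per input node and once for the root. Every call has arguments of size polynomial in $n$. ∎

Once $[f]$ is known, computing $[gf]$ only repeats the last step. Its cost does not depend on the size of the graph.

### 3.3 Complexity of Common Queries

**Corollary 1.** *In an effective ordered model, the following take deterministic polynomial time on arbitrary $G$-graphs: EQUIVALENCE, SAT, TAUTOLOGY, AnySAT, and finding $g\in G_n$ with $gf=f'$ when it exists. So does #SAT, provided every label maps constant functions to constant functions, as in $\mathsf A_0$.*

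*Proof.* For the first three queries, compare reduced graphs, using $\mathrm{id}\,z_n$ and $\neg z_n$ for the constants. By (1), a graph of either cofactor is obtained by multiplying a section of the root label into the label of a child. AnySAT thus reduces to at most $n+1$ calls to SAT.

If $[f]=aw$ and $[f']=a'w'$, then $f\sim f'$ exactly when $w=w'$, and in that case $g=a'a^{-1}$ works.

Under the last hypothesis, each label permutes the inputs and possibly negates the output. Its action on one point shows whether it negates. Satisfying assignments can then be counted bottom-up. ∎

**Remark 2.** Conjunction is polynomial in λDD-O-NUCX. It is not polynomial in $\mathsf T_d$ or $\mathsf A_d$ unless P = NP; see [14, 19] for similar limits on LIMDDs. Indeed, for the indicator of an affine subspace, either the cofactors are translates of each other or one of them is $0$. Gaussian elimination therefore builds a $\mathsf T_0$-graph with $O(n)$ nodes for it [18]. The condition "at most $t$ variables are true" has a graph with $O(n^2)$ nodes. Satisfiability of the conjunction of two such functions is NP-complete [1].

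## 4 Compression Factors

All our lower bounds come from counting orbits.

**Lemma 3.** *If the subfunctions of $f$ of some arity meet $R$ different orbits, then every $G$-graph of $f$ has at least $R-2$ diamonds.*

*Proof.* Let $b_k$ count the nodes of arity $k$ other than $z_k$, and let $D_k$ count the diamonds among them. A letter has at most one child other than $z_{k-1}$, and $z_k$ has none. Thus $b_n\le1$ and $b_{k-1}\le b_k+D_k$. Each arity therefore has at most $2+\sum_jD_j$ nodes. As shown in the proof of Theorem 1, these nodes represent all orbits of subfunctions of that arity. ∎

Since $\mathsf N\subseteq\mathsf T_d\subseteq\mathsf A_d$, the reduced $\mathsf A_d$-graph of a function never has more nodes or diamonds than its graphs in the other two models. It can have exponentially fewer, even for $d=0$.

**Theorem 3.** *There are $\varepsilon>0$ and functions $f\in F_n$, for infinitely many $n$, with the following properties.*

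1. *The reduced $\mathsf A_0$-graph of $f$ has at most $2n+1$ nodes and no diamond. Its labels have $O(n^2)$ bits.*
2. *Under every variable order and for every $d\le\varepsilon n$, every $\mathsf T_d$-graph of $f$ has at least $2^{\varepsilon n}$ diamonds. The same holds for every λDD-O-NUCX graph.*

*Proof.* Let $\Delta=258$. For infinitely many even $m$, there is a simple $\Delta$-regular graph $(V,E)$ on $m$ vertices whose eigenvalues, apart from the largest, have absolute value at most $2\sqrt{257}<\Delta/8$ [9]. By the expander mixing lemma [8], any two disjoint sets of at least $m/8$ vertices are joined by an edge. Take $m$ large, put $n=m+|E|=\Theta(m)$, and place a copy of Example 1 on each edge:
$$f(x,y)=\bigwedge_{ij\in E}\big(y_{ij}\leftrightarrow(x_i\wedge x_j)\big).$$

**Upper bound.** Put all $x$ variables before all $y$ variables, and fix a prefix of the $x$ variables. The constraint of each edge $e$ with a fixed endpoint becomes $y_e=\ell_e(x)$, where $\ell_e$ is affine in the remaining $x$ variables. The substitutions $y_e\mapsto y_e\oplus\ell_e(x)$ form a label of $\mathsf A_0$. This label turns the subfunction into the one given by the all-zero prefix. So each such prefix length contributes one orbit.

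Once all $x$ variables are fixed, every subfunction is a minterm or $0$. Minterms of the same arity are translates of each other. There are thus at most two orbits for each positive arity, all typed, and one for arity $0$. Theorem 1 gives item 1.

**Lower bound.** Fix any variable order. Cut it just after its $(m/2)$-th $x$ variable. Let $V_0$ and $V_1$ be the sets of vertices whose variables lie before and after the cut.

A maximal matching between $V_0$ and $V_1$ leaves fewer than $m/8$ vertices unmatched on each side, so it has more than $3m/8$ edges. Each of its edges is joined to at most $2(\Delta-1)$ others. Greedy selection therefore gives an induced matching $I$ between $V_0$ and $V_1$ with $|I|\ge m/(6\Delta)$.

For $m\ge24$, any set of at least $m/3$ vertices contains two disjoint sets of size at least $m/8$, and hence an edge. So a maximal matching $J$ inside $V_1$ has more than $m/12$ edges.

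For $\alpha\in\mathbb B^I$, define a subfunction $f_\alpha$ as follows. For each $e=ij\in I$ with $i\in V_0$, set $x_i=\alpha_e$. Set every other variable before the cut to $0$. Since $I$ is induced, the all-zero assignment satisfies $f_\alpha$.

Call a remaining variable *frozen* if it takes a single value on the satisfying assignments of $f_\alpha$. Consider $e=ij\in I$, with $i\in V_0$ and $j\in V_1$. No neighbour of $j$ other than $i$ has been set to $1$.

**Case 1.** The variable $y_e$ lies before the cut, so it has value $0$. If $\alpha_e=1$, then $x_j$ is forced to $0$. If $\alpha_e=0$, setting only $x_j$ to $1$ satisfies $f_\alpha$. So $x_j$ is frozen exactly when $\alpha_e=1$.

**Case 2.** The variable $y_e$ lies after the cut. If $\alpha_e=0$, then $y_e$ is forced to $0$. If $\alpha_e=1$, setting only $x_j$ and $y_e$ to $1$ satisfies $f_\alpha$. So $y_e$ is frozen exactly when $\alpha_e=0$.

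The set of frozen variables thus determines $\alpha$. Translations preserve this set, so no two of the functions $f_\alpha$ are translates of each other.

It remains to rule out the added polynomial. The constraints of the edges of $J$ involve disjoint sets of variables. Each holds for at most $3/4$ of the assignments of the remaining variables. So each $f_\alpha$ is true on at most a fraction $(3/4)^{m/12}$ of its inputs.

Suppose that $f_\alpha(\xi)=f_{\alpha'}(\xi\oplus b)\oplus q(\xi)$ with $\deg q\le d\le m/30$. For large $m$, the polynomial $q$ is then nonzero on a fraction at most $2(3/4)^{m/12}<2^{-d}$ of its inputs. A nonzero polynomial function of degree at most $d$ over $\mathbb F_2$ is nonzero on a fraction at least $2^{-d}$; this is the minimum distance of Reed–Muller codes. Hence $q=0$, and so $\alpha=\alpha'$.

The functions $f_\alpha$ therefore meet at least $2^{m/(6\Delta)}$ orbits of $\mathsf T_d$. Lemma 3 gives item 2 for a small enough $\varepsilon$. The claim for λDD-O-NUCX follows because $\mathsf N\subseteq\mathsf T_0$. ∎

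**Remark 3.** The lower bound also holds for the number of nodes of the generalized LIMDDs of [14], with rotations of any order and at most $\varepsilon n-1$ controls. With $d-1$ controls, a label there multiplies a translate of a function by $\lambda\omega^{P(x)}$. Here $\lambda\ne0$, $\omega$ is a root of unity, and $P$ is a multilinear integer polynomial of degree at most $d$ with $P(0)=0$.

If truth values are encoded as $0,1$, comparing supports shows that equivalent functions are translates. If they are encoded as $\pm1$, then $\lambda=\pm1$ and $\omega^{P(x)}=\pm1$ for all $x$. Möbius inversion gives $\omega^c=\pm1$ for every coefficient $c$ of $P$, so the two functions are $\mathsf T_d$-equivalent. In both encodings the functions $f_\alpha$ need distinct nodes.

Theorem 2 is not limited to labels that are affine over $\mathbb F_2$. Let $\mathrm{MUL}_m(x,y)$ be the bit of weight $2^{m-1}$ in the product of two $m$-bit integers.

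**Theorem 4.** *There is an effective ordered model $\mathsf M$ of arity $2m$, with labels of $O(m^2)$ bits, in which the reduced graph of $\mathrm{MUL}_m$ has $O(m^2)$ nodes and at most $m$ diamonds. The variable order is $x_0,\dots,x_{m-1},y_0,\dots,y_{m-1}$, least significant bits first. In contrast, λDD-O-NUCX needs $\Omega(2^{m/2}/m)$ diamonds under every order.*

*Proof.* We identify bit strings with integers. Let $G_0=W_0$. For $1\le k\le m$, let $G_k$ consist of the operators
$$f(y)\mapsto f(ay+b\bmod2^k)\oplus c,\qquad a\text{ odd},\quad c\in\mathbb B.$$
Writing $y=y_0+2y'$ shows that these operators satisfy (1). Their sections have the same form, with multiplier $a$ and offset $\lfloor(ay_0+b)/2\rfloor$.

Let $\mathcal R=(\mathbb Z/2^m)[T]/(T^m)$. Its units are the polynomials with odd constant term. Evaluation at an even integer is a ring homomorphism $\mathcal R\to\mathbb Z/2^m$. For $1\le j\le m$, with $x$ ranging over $j$-bit integers, let $G_{m+j}$ be the group of operators
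$$f(x,y)\mapsto f\big(x,\;p(2x)\,y\bmod2^m\big)\oplus c,\qquad p\in\mathcal R^\times,\quad c\in\mathbb B.$$
Writing $x=x_0+2x'$ shows that the sections are given by the units $p(2x_0+2T)$. For $j=1$ they are multiplications by the odd numbers $p(2x_0)$, so they lie in $G_m$. Hence $\mathsf M=(G_k)$ is an ordered model.

The odd residues are generated by the numbers $1+2^i$ with $1\le i<m$. Together with the polynomials $1+T^i$, $1\le i<m$, they generate $\mathcal R^\times$. This is because these elements generate the successive quotients of the filtrations by $1+2^i\mathbb Z$ and $1+T^i\mathcal R$. Adding $\neg$, and $y\mapsto y+1$ when $k\le m$, gives generators of every $G_k$. Products and sections are computed by modular arithmetic on $O(m^2)$ bits, so $\mathsf M$ is effective.

Now fix the first $i\le m$ bits of $x$. If they are all zero, we obtain a single subfunction $M_i$, and $M_m=0$. Otherwise $x=2^v(u+2^{i-v}x')$, where $v<i$, $u$ is odd, and $x'$ collects the unread bits. The subfunction is then the bit of weight $2^{m-1-v}$ of $p(2x')\,y$, where
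$$p=u+2^{i-v-1}T\in\mathcal R^\times .$$
It is therefore equivalent to the projection $y_{m-1-v}$.

By $(\ast)$, every subfunction other than $M_0,\dots,M_{m-1}$ is equivalent to $0$ or to a projection on a $y$ variable. These functions are typed in every positive arity. Each arity thus has at most $m+2$ orbits, and at most $m$ orbits need a diamond. Theorem 1 gives the upper bound.

Woelfel [20] proved that every ordered BDD for $\mathrm{MUL}_m$ has $\Omega(2^{m/2})$ nodes. Under any order, some arity therefore has $\Omega(2^{m/2}/m)$ distinct subfunctions. Orbits of $\mathsf N$ have two elements, so Lemma 3 gives the lower bound. ∎

The labels of $\mathsf A_0$ and $\mathsf M$ map constants to constants. Both models thus support all the queries of Corollary 1, including #SAT.

## 5 Related Work

The closest works are [18] and [14]. From them we take the overall scheme: keep one node per orbit, maintain stabilizers, and choose least labels. Their polynomial-time algorithms concern specific groups of flips and phases. For Boolean functions, Theorem 2 covers every effective ordered model, and Theorem 3 shows that the additional models give an exponential gain. XBDDs [6] use a lighter normalization that does not compute symmetries, and they guarantee uniqueness among the graphs produced by their own construction procedure.

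Linear changes of variables have long been used to shrink BDDs [11]. There, one transformation is applied to the whole function. In $\mathsf A_d$, each edge carries its own transformation.

The group-theoretic tools are classical. Sections come from the theory of self-similar groups [13]. Bases and the shortening of generator lists are due to Sims [15]. Intersections and double cosets in soluble groups are computed along normal series in [7, 16], and Luks [10] gave polynomial-time algorithms for related problems in matrix groups. What we add is the reduction of normalization to these problems for an arbitrary ordered model, and their solution from the three operations of Definition 2 alone. Induced matchings are a standard route to lower bounds, used with expanders in [2] and with grids in [14].

Other recent canonical representations replace the variable order by a tree [4], or also exploit linear dependencies among subfunctions [5]. They change the decomposition rather than the labels, and we make no succinctness comparison with them.

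## Conclusion

The canonicity of λDD-O-NUCX is the first case of a theorem that holds for every ordered model. Whenever the model is effective, the canonical graph is also computable in polynomial time. To obtain a new canonical diagram, it therefore suffices to give short codes, generators, products and sections for its labels. The models $\mathsf A_0$ and $\mathsf M$ show that this freedom can give exponential savings. We have not optimized the degree of the running time, and it remains open which effective models admit a polynomial-time conjunction.

## References

[1] E. Berlekamp, R. McEliece, and H. van Tilborg, *On the inherent intractability of certain coding problems*, IEEE Trans. Inform. Theory, 24 (1978).

[2] S. Bova, F. Capelli, S. Mengel, and F. Slivovsky, *A strongly exponential separation of DNNFs from CNF formulas*, arXiv:1411.1995.

[3] R. E. Bryant, *Graph-based algorithms for Boolean function manipulation*, IEEE Trans. Comput., 35 (1986).

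[4] F. Capelli, Y. Choi, S. Mengel, M. Muñoz, and G. Van den Broeck, *A canonical generalization of OBDD*, arXiv:2604.05537.

[5] A. de Colnet and S. Szeider, *Factor rank: A canonical algebraic generalization of tree decision diagrams*, arXiv:2611.10842.

[6] Y. Gan, J. Yu, S. Ying, Y. Li, and X. Hong, *XBDD: A highly optimized ROBDD with per-edge variable-flip maps*, arXiv:2609.36778.

[7] S. P. Glasby and M. C. Slattery, *Computing intersections and normalizers in soluble groups*, J. Symbolic Comput., 9 (1990).

[8] S. Hoory, N. Linial, and A. Wigderson, *Expander graphs and their applications*, Bull. Amer. Math. Soc., 43 (2006).

[9] A. Lubotzky, R. Phillips, and P. Sarnak, *Ramanujan graphs*, Combinatorica, 8 (1988).

[10] E. M. Luks, *Computing in solvable matrix groups*, in FOCS, 1992.

[11] C. Meinel, F. Somenzi, and T. Theobald, *Linear sifting of decision diagrams*, in DAC, 1997.

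[12] S. Minato, N. Ishiura, and S. Yajima, *Shared binary decision diagram with attributed edges for efficient Boolean function manipulation*, in DAC, 1990.

[13] V. Nekrashevych, *Self-Similar Groups*, American Mathematical Society, 2005.

[14] A.-J. Quist, A. de Colnet, T. Reps, and A. Laarman, *Generalized LIMDDs: Succinctness and canonicity for decision diagrams modulo a group*, arXiv:2609.35271.

[15] Á. Seress, *Permutation Group Algorithms*, Cambridge University Press, 2003.

[16] M. C. Slattery, *Computing double cosets in soluble groups*, J. Symbolic Comput., 31 (2001).

[17] J. Thibault and K. Ghorbal, *Ordered functional decision diagrams: A functional semantics for binary decision diagrams*, arXiv:2003.09340.

[18] L. Vinkhuijzen, T. Coopmans, D. Elkouss, V. Dunjko, and A. Laarman, *LIMDD: A decision diagram for simulation of quantum computing including stabilizer states*, Quantum, 7 (2023); arXiv:2108.00931.

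[19] L. Vinkhuijzen, T. Coopmans, and A. Laarman, *A knowledge compilation map for quantum information*, arXiv:2401.01322.

[20] P. Woelfel, *Bounds on the OBDD-size of integer multiplication via universal hashing*, J. Comput. System Sci., 71 (2005).
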